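# A DEPTH THRESHOLD FOR SLD GEOMETRY UNDER CIRCUIT NOISE: WORST-CASE LATTICE HARDNESS ON THE SQUARE GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum natural gradient for noisy circuits is defined by the symmetric-logarithmic-derivative (SLD) metric, which scalable methods approximate on local windows. We ask up to what depth any efficient approximation can be accurate for all circuits. We consider the two-dimensional grid with gate-local Pauli–Lindblad noise of constant rate $\eta$. At depth $d$, a light-cone window reproduces the metric entries of the parameters on its central qubit with error $O(\eta d^3)$. Our main result is a matching hardness theorem. The Fisher information of a single parameter always lies in $[0,4]$. For every $\varepsilon>0$ and every sufficiently small $\eta$, deciding whether it is at most $\varepsilon$ or at least $4-\varepsilon$, for worst-case circuits of depth $O_\varepsilon(\eta^{-1/3})$, is as hard as the closest vector problem with a fixed polynomial approximation factor. The depth is independent of the number of qubits, every gate is noisy, and no qubit is measured or discarded. If this lattice problem is hard for quantum computers, the metric therefore becomes intractable at depth $\Theta(\eta^{-1/3})$. We obtain the same hardness for the direction of the regularized natural gradient of a suitable local cost, and for the entropy of the noisy output. The proof encodes a lattice instance in a planar linear network over a constant alphabet that tolerates both errors and leakage.

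## 1 INTRODUCTION

Quantum natural gradient (QNG) preconditions the gradient of a variational circuit with a metric on its output states (Stokes et al., 2020). Under noise the natural choice is the SLD quantum Fisher information matrix $F$ (Braunstein & Caves, 1994; Koczor & Benjamin, 2022). For a shallow circuit and a local cost, each gradient entry is determined by one light cone. The metric has no such evident locality, because it involves inverting a superoperator built from the whole state.

Anonymous (2026) replace $F$ by metrics of reduced states on windows of radius $r$, restricted to Pauli scores of weight at most $k_S$. They prove that these metrics increase with $r$ and $k_S$, and that the regularized block-local surrogate can be estimated with $O(n\log n)$ shots at fixed locality. Their work leaves open whether a scalable surrogate can stay close to $F$ as $n$ grows. One might expect constant depth, planar connectivity and constant noise to make this possible.

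We show that, under a standard lattice assumption, it is possible for all circuits only while a light cone contains a bounded expected number of faults. On the square grid this number is of order $\eta d^3$. When it is small, windows are accurate (Proposition 4.1). When it exceeds a constant and $\eta$ is small, estimating one entry of $F$ with any fixed nontrivial additive accuracy is lattice-hard (Theorem 4.2). The obstruction applies to every polynomial-time method, including one that knows the circuit and the noise and runs on an ideal quantum computer. It also applies to the QNG direction itself (Corollary 4.3).

In our circuits the parameter biases one hidden bit. Noise erases this bit together with many auxiliary random variables, leaving a noisy record of local linear combinations. The record hides the bit if a target vector is close to a lattice, and determines it if the target is far. The difficulty is that lattice arithmetic needs large numbers, whereas the circuit has bounded registers, bounded fan-out and no feed-forward. Moreover, a constant fraction of the record is wrong and a constant fraction of the erasures fail. We handle these problems with one recursive construction, applied first over the integers and then modulo a constant.

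## 2 Related Work

Koczor & Benjamin (2022) approximate the mixed-state metric by Hilbert–Schmidt overlaps, and Anonymous (2026) by local reductions. For general states, Beckey et al. (2022) relate the difficulty of estimating quantum Fisher information to that of estimating fidelity. Liu et al. (2024) prove an exponential sample lower bound for learners without purification or quantum memory. These results do not address known circuits of constant depth with constant noise.

The closest hardness results concern entropy. Gheorghiu & Hoban (2020) reduce Learning With Errors (LWE) to entropy estimation for noiseless circuits of logarithmic depth, or of constant depth with unbounded fan-out. Gheorghiu (2026) obtains hardness for noiseless two-dimensional constant-depth circuits from the average-case Dense-Sparse LPN assumption, and asks whether LWE could be used instead. Our result rests on a worst-case lattice problem, whose hardness is implied by LWE, and holds with noise on every gate.

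Several ingredients have earlier sources. Distinguishing close from far targets by adding noise is due to Goldreich & Goldwasser (2000). Local masks that reveal only a global function come from randomized encodings (Applebaum et al., 2006; Gheorghiu, 2026). Our recursion follows concatenated fault tolerance (Aharonov & Ben-Or, 2008) and its analogue for leakage (Ananth et al., 2018). Noise-tolerant long-range correlations in constant depth appear in Bravyi et al. (2020) and, in the plane, in Harley & Koenig (2026). Hiding a signal on random paths by bounding their overlaps is the method of Benjamini et al. (1998) and Arias-Castro et al. (2008). The new step is a refinement that reduces such overlaps and corrects errors at once. It lets registers of constant size carry integer arithmetic of polynomial range.

## 3 Background and Setup

### 3.1 Circuit model and SLD geometry

A circuit acts on $|0^n\rangle$ on a square grid. It has $d$ layers of disjoint one-qubit gates and nearest-neighbor CNOT gates. The trainable gates are $e^{i\theta_jG_j}$, where $G_j$ is a one-qubit Pauli operator.

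We use the uniform-rate noise model of Anonymous (2026). Every gate, including an explicit identity gate, is followed by the channel generated by $\eta\sum_{P\ne I}(P\rho P-\rho)$, with the sum over Pauli strings on the qubits of the gate. Equivalently, each such $P$ is applied independently with probability $(1-e^{-2\eta})/2\le\eta$. We call each application a *fault*.

Let $\rho(\theta)$ be the state of all $n$ output qubits. Its SLD metric satisfies

$$v^\top Fv=\max_{L=L^\dagger}\Big\{2\sum_jv_j\,\mathrm{tr}(L\,\partial_j\rho)-\mathrm{tr}(\rho L^2)\Big\}.\tag{1}$$

The window metric $F_q^{(r)}\preceq F$ restricts $L$ to the qubits within distance $r$ of $q$ in the interaction graph. The metric cannot increase under a parameter-independent channel, and by (1) it is convex under parameter-independent mixing. In particular $0\le F_{jj}\le4$.

### 3.2 Lattice hardness

An instance of $\mathrm{GapCVP}_c$ consists of a nonsingular matrix $M\in\mathbb Z^{a\times a}$, a target $t\in\mathbb Z^a$ and an integer $R\ge1$, written with $N$ bits in total. It is *close* if $\mathrm{dist}(t,M\mathbb Z^a)\le R$ and *far* if this Euclidean distance exceeds $N^cR$. The task is to decide which holds.

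No polynomial-time classical or quantum algorithm is known for any constant $c$. Such an algorithm would break LWE (Regev, 2009) with polynomial modulus and a sufficiently small inverse-polynomial noise ratio. We call a task *lattice-hard* if $\mathrm{GapCVP}_{c_*}$ reduces to it in deterministic polynomial time, where $c_*$ is the absolute constant of Theorem 4.2.

## 4 The depth threshold

### 4.1 Below the threshold

Let $F^0$ be the metric of the noiseless circuit.

**Proposition 4.1** (Accuracy of light-cone windows)**.** *For every circuit of depth $d$ in the model of Section 3.1 and all parameters $j,\ell$,*

$$|F_{j\ell}-F^0_{j\ell}|=O(\eta d^3).$$

*If both gates act on qubit $q$ and $r\ge2d$, then also $|F_{j\ell}-[F_q^{(r)}]_{j\ell}|=O(\eta d^3)$. The implied constants are absolute.*

Each entry of $F^0$ can be computed classically in time $2^{O(d^2)}$. The proof is a light-cone argument and is given in Appendix A.

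### 4.2 Above the threshold

**Theorem 4.2** (Lattice hardness of the SLD metric)**.** *There is an absolute constant $c_*$ with the following property. For every $\varepsilon\in(0,1)$ there are constants $C,\eta_0>0$ and a finite set of fixed gates such that, for each fixed $\eta\in(0,\eta_0]$, a deterministic polynomial-time algorithm maps instances of $\mathrm{GapCVP}_{c_*}$ to circuits in the model of Section 3.1. These circuits have depth at most $C\eta^{-1/3}$ and one trainable gate. At $\theta=\pi/4$,*

$$\text{close}\ \Longrightarrow\ F\le\varepsilon,\qquad\qquad\text{far}\ \Longrightarrow\ F\ge4-\varepsilon.$$

The constant answer $2$ always has error at most $2$, and the theorem makes every fixed smaller error lattice-hard. Together with Proposition 4.1, it locates the onset of worst-case hardness at $d=\Theta(\eta^{-1/3})$, under the lattice assumption. The construction is described in Section 5 and the proof is completed in Appendix C.

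### 4.3 Natural gradient and entropy

An optimizer needs only the update direction, which could be easier to find than the metric. For a ridge $\mu>0$, put

$$\beta_\mu=\frac{\sqrt\mu+\sqrt{4+\mu}}{\sqrt{8+4\mu}}<1.$$

**Corollary 4.3** (Hardness of the QNG direction)**.** *Fix $\mu>0$ and $\beta\in(\beta_\mu,1)$. For every sufficiently small fixed $\eta$, the following task is lattice-hard at depth $d=O_{\mu,\beta}(\eta^{-1/3})$. Given a circuit with two parameters and a Hamiltonian $H$ on $O(d^2)$ qubits, of norm bounded independently of $n$, output a vector whose cosine similarity with $(F+\mu I)^{-1}\nabla\,\mathrm{tr}(H\rho)$ is at least $\beta$.*

For the ridge $\mu=0.1$ used by Anonymous (2026), $\beta_\mu<0.81$.

**Corollary 4.4** (Hardness of the output entropy)**.** *For every sufficiently small fixed $\eta$, estimating the von Neumann entropy of the full noisy output to within $1/5$ of a bit is lattice-hard at depth $O(\eta^{-1/3})$. The same holds for the entanglement entropy of a specified, not necessarily connected, set of qubits in a noiseless two-dimensional circuit of constant depth.*

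Both corollaries are proved in Appendix D.

## 5 Protected linear networks and their noisy implementation

### 5.1 Linear networks

A *network* $\mathcal N$ is a bipartite multigraph between *variables* and *checks*, with a sign on each edge. Variables and checks are its *elements*, and $|\mathcal N|$ counts them. Some variables are marked as *terminals*. The network is *cubic* if all degrees are at most three.

The signs define an integer matrix $A$. An assignment $u$ over $\mathbb Z$ or $\mathbb Z_K$ satisfies check $c$ if $(Au)_c=0$, and is a *solution* if it satisfies every check. A *unit solution* is an integer solution with entries in $\{0,\pm1\}$. We write $\mathrm{ov}(v,v')$ for the number of variables on which both $v$ and $v'$ are nonzero.

A *drawing of load $D$* places the elements in cells of $\mathbb Z^2$, at most $D$ per cell, so that the ends of each edge are at $\ell_\infty$ distance at most one. A random set $Q$ is *$p$-sparse* if $\Pr[Z\subseteq Q]\le p^{|Z|}$ for every set $Z$.

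**Lemma 5.1** (From lattices to networks)**.** *From $(M,t,R)$ one can construct in polynomial time a cubic network $\mathcal N_0$ with one terminal $\tau$ and $|\mathcal N_0|\le N^{c_0}$, where $c_0$ is absolute. If the instance is close, there is a unit solution with $v_\tau=1$. Every integer solution with $u_\tau=1$ satisfies*

$$\mathrm{dist}(t,M\mathbb Z^a)\le2R\sqrt a\,\|u\|_\infty.$$

### 5.2 Protection against errors and leakage

In the next statement, a check in $Q$ represents a wrong record and a variable in $Q$ represents a leaked value.

**Proposition 5.2** (Protection)**.** *There are absolute constants $m,h,p_0$ with the following property. Let $\mathcal N$ be cubic, with $k=\lceil\log_2|\mathcal N|\rceil\ge1$. One can construct in polynomial time a cubic network $\mathcal N^\sharp$ with the same terminals. Each set $Q$ of its elements is classified as tame or not, and is assigned a set of terminals $B^\sharp(Q)$ that contains the terminals in $Q$. These satisfy:*

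1. *If $Q$ is $p$-sparse with $p\le p_0$, then $Q$ is tame with probability at least $1-p$, and $B^\sharp(Q)$ is $4p^{1/16}$-sparse.*
2. *Let $Q,Q'$ be tame, and let $u^\sharp$ satisfy all checks outside $Q\cup Q'$, over $\mathbb Z$ or $\mathbb Z_K$. Then $\mathcal N$ has a solution $u$ that agrees with $u^\sharp$ on the terminals outside $B^\sharp(Q)\cup B^\sharp(Q')$. Over $\mathbb Z$, it satisfies $\|u\|_\infty\le m^k\|u^\sharp\|_\infty$.*
3. *Let $Q$ be tame, and let $v$ be a unit solution of $\mathcal N$ vanishing on $B^\sharp(Q)$. Then $\mathcal N^\sharp$ has a unit solution $v^\sharp$ that vanishes on the variables in $Q$ and agrees with $v$ on the terminals.*

*The construction has two versions. In the* plain *version, if there is only one terminal, $v^\sharp$ can be chosen at random so that two independent samples satisfy*

$$\mathbb E\,e^{\kappa\,\mathrm{ov}(v^\sharp,v'^\sharp)}\le e^{(2h+1)\kappa}\qquad(0\le\kappa\le1/h).\tag{2}$$

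*In the* planar *version, a drawing of $\mathcal N$ of load 13 yields a drawing of $\mathcal N^\sharp$ of load 13 in a polynomially larger box.*

Lemma 5.1 and Proposition 5.2 are proved in Appendix B.

### 5.3 Implementation by a noisy circuit

Let $\mathcal N_1$ be the plain protection of $\mathcal N_0$. Now declare *all* variables of $\mathcal N_1$ to be terminals, and subdivide its edges to obtain a network $\mathcal N_1'$ with a drawing of load 13 (Lemma B.2). Let $\mathcal N_2$ be the planar protection of $\mathcal N_1'$, with matrix $A$.

Fix a power of two $K$, identify $\mathbb Z_K$ with the integers in $(-K/2,K/2]$, and set $\kappa=K^{-1/2}$. Give the variables of $\mathcal N_2$ independent *priors*:

- The variable $\tau$ equals $1$ with probability $\sin^2\theta$ and $0$ otherwise.
- The other terminals are *narrow*, with law $P(x)\propto e^{-\kappa|x|}$.
- All remaining variables are uniform on $\mathbb Z_K$.

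A narrow variable tolerates a unit shift and rarely causes overflow:

$$P(x\pm1)\le e^\kappa P(x),\qquad P(|x|\ge K/6)\le Ke^{-\sqrt K/6}.\tag{3}$$

The circuit samples the priors, writes $Ax$ into check registers, and lets noise erase $x$. To erase a qubit, it spreads it over an $s\times s$ patch for $s$ layers. This exposes the qubit to total noise of order $\eta s^3$, while the check registers receive only $O(\eta s)$.

**Lemma 5.3** (Noisy implementation)**.** *For each $s\ge1$ one can construct a circuit of depth $O_K(s)$, with one trainable gate and a register for each element of $\mathcal N_2$, whose noisy output is a mixture $\rho(\theta)=\mathbb E_\omega\rho_\omega(\theta)$. The law of $\omega$ is independent of $\theta$, and each $\rho_\omega(\theta)$ is the image of $e^{i\theta Y}|0\rangle$ under a fixed channel. There is a set $Q=Q(\omega)$ of elements such that:*

1. *$Q$ is $p$-sparse, where $p\to0$ as $\eta s\to0$ and $\eta s^3\to\infty$ with $K$ fixed, uniformly in the network.*
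2. *Given $\omega$, the outcome $y$ of measuring the check registers can be coupled with an assignment $x$ whose coordinates outside $Q$ follow the independent priors, so that $y_c=(Ax)_c$ for every check $c\notin Q$.*
3. *If $\tau\notin Q$, then $\rho_\omega(\theta)$ is the image of the law of $Ax^\circ$ under a $\theta$-independent channel. Here $x^\circ$ follows the priors outside $Q$ and is zero on $Q$.*

The proof is given in Appendix C.1.

## 6 Discussion

Under the lattice assumption, light-cone windows reach the largest depth at which any efficient method can be accurate for all circuits, up to a constant factor. Beyond that depth, no polynomial-time choice of radii, score spaces or parameter blocks has a general accuracy guarantee. Constant noise does not remove the obstruction. In our circuits it creates it, since the noiseless metric is easy to compute.

The result is a worst-case statement, and its constants are large. It says nothing about random parameters or a particular hardware-efficient ansatz. It also does not limit the usefulness of a local metric as a preconditioner, since such a metric may work well while being far from $F$. Guarantees for scalable QNG must therefore use further properties of the circuit, or analyze the surrogate directly. The optimal exponent $c_*$ and the exact complexity class of the problem remain open.

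## A Proof of Proposition 4.1

Let $U$ be the noiseless circuit, and let gate $j$ act on $q$. Then $\partial_jU=iU\tilde G_j$, where $\tilde G_j$ is $G_j$ conjugated by the earlier gates and is supported within distance $d$ of $q$. Write

$$i\big(\tilde G_j-\langle0^n|\tilde G_j|0^n\rangle\big)|0^n\rangle=|\chi_j\rangle\otimes|0\cdots0\rangle,$$

with $\chi_j$ on that support. The operator

$$L_j=2U\big[(|\chi_j\rangle\langle0|+|0\rangle\langle\chi_j|)\otimes I\big]U^\dagger$$

is an SLD for the noiseless state. It has norm at most $2$ and is supported within distance $2d$ of $q$.

Take $v=e_j$ or $v=e_j\pm e_\ell$, and put $L=\sum_iv_iL_i$. The backward light cone of $L$ contains $O(d^3)$ gates. At any parameter value, noise therefore changes the expectations of the fixed operators $L$ and $L^2$ by $O(\eta d^3)$. The same holds for their derivatives, by the parameter-shift rule. Inserting $L$ in (1) gives

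$$v^\top Fv\ge v^\top F^0v-O(\eta d^3).$$

If both gates act on $q$ and $r\ge2d$, this lower bound also holds for $F_q^{(r)}$.

For the upper bound, condition on all faults. The circuit is then unitary, and $v^\top Fv$ is four times the variance of $\sum_iv_i\tilde G_i$ in $|0^n\rangle$, with the faults included in the conjugation. This is at most $16$. It equals $v^\top F^0v$ unless a fault occurs in the backward light cone of gate $j$ or $\ell$. Convexity gives $v^\top Fv\le v^\top F^0v+O(\eta d^3)$. Polarization and $F_q^{(r)}\preceq F$ complete the proof. □

## B Proofs and auxiliary results for linear networks

### B.1 Elementary operations

An *equality check* is a check $x-x'=0$. We use four operations.

**Expanding a variable.** A variable of degree $g\ge1$ becomes a chain of $g$ variables joined by equality checks, each carrying one old edge. The first keeps the name and terminal status of the original.

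**Expanding a check.** A check of degree $g$ becomes a balanced binary tree of checks with the old edges at its leaves. Each tree edge is an auxiliary variable that enters its two checks with opposite signs. The new checks sum to the old one. If the old check is satisfied by exactly two nonzero terms, both of absolute value one, the assignment extends by values $\pm1$ on the path between them. This path has at most $2\lceil\log_2g\rceil$ auxiliary variables.

**Subdividing an edge.** The variable is replaced, on this edge only, by a fresh nonterminal copy tied to it by an equality check. Solutions correspond bijectively, and unit solutions are preserved.

**Diluting by $m$.** Each nonterminal variable becomes $m$ copies, and each terminal keeps one copy. For each edge between a variable $i$ and a check $c$, and each copy of $i$, create a check containing that copy with the sign of the edge. We call it a *port* of $c$. Join every two ports of $c$ by a *link* variable that enters them with opposite signs. Delete $c$ and expand every port. The checks derived from $c$ then sum to the old check, evaluated at the sums of the copies.

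**Lemma B.1** (Sparse sets)**.** *Let $Q$ be $p$-sparse, with $p\le1$. Let $(W_z)$ be sets of size at most $J$, with each element in at most $\Delta$ of them. Then $\{z:|Q\cap W_z|\ge f\}$ is $2^Jp^{f/\Delta}$-sparse. The union of two $p$-sparse sets, however correlated, is $4\sqrt p$-sparse.*

*Proof.* If every $z\in Z$ satisfies the condition, then $Q$ contains at least $f|Z|/\Delta$ elements of $\bigcup_{z\in Z}W_z$. Take a union bound over the at most $2^{J|Z|}$ subsets of this set. For the second claim, one of the two sets must contain half of $Z$. For nonempty $Z$, this has probability at most $2\cdot2^{|Z|}p^{|Z|/2}\le(4\sqrt p)^{|Z|}$. □

**Lemma B.2** (Redrawing)**.** *A cubic network with a drawing of load $D$ has a subdivision with a drawing of load 13. Each edge is subdivided $O(D)$ times, and the side of the bounding box grows by a factor $O(D)$.*

*Proof.* Color each element by its cell modulo $5$ and its index within the cell. This uses $\lambda=25D$ colors, numbered from $0$. Move an element of color $j$ in cell $(a,b)$ to $(\lambda a+j,\lambda b+j)$. Route each edge horizontally from its variable and then vertically to its check. Subdivide it once in every cell of the route.

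If horizontal segments of two variables meet, the variables have the same color and their old cells are within distance two. They are therefore equal. The same holds for vertical segments and checks. Each cell thus meets at most six routes, each contributing two elements, and contains at most one old element. □

### B.2 Proof of Lemma 5.1

By Cramer's rule, we can choose $b=\mathrm{poly}(N)$ so that $2^b$ exceeds $R$, the absolute entries of $M$ and $t$, and those of every integer $z$ with $\|t-Mz\|_2\le R$. Write $M_{il}=\sum_{j<b}2^jM_{il,j}$ and $t_i=\sum_{j<b}2^jt_{i,j}$ with digits in $\{0,\pm1\}$.

Introduce the terminal $\tau$, variables $z_{l,j}$ for $0\le j<b$, and variables $e_{i,j}$ for $0\le j\le\lfloor\log_2R\rfloor$. Digits outside their ranges are zero. Set

$$\sigma_{i,j}=\sum_{l,j'}M_{il,j-j'}z_{l,j'}+e_{i,j}-t_{i,j}\tau.$$

For $0\le j<2b$, let the carry $\gamma_{i,j}$ be a sum of $W=ab+2$ fresh variables, and put $\gamma_{i,-1}=\gamma_{i,2b}=0$. The checks are

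$$\sigma_{i,j}+\gamma_{i,j-1}-2\gamma_{i,j}=0\qquad(0\le j\le2b),$$

where the coefficient $2$ is a double edge.

Multiplying by $2^j$ and summing gives $Mz+e=\tau t$, where $z$ and $e$ are assembled from their digits. For an integer solution $u$ we have $|e_i|\le2R\|u\|_\infty$, which proves the distance bound.

If the instance is close, take $\tau=1$ and the signed binary digits of a nearest $z$ and of $e=t-Mz$. Since $\sum_j2^j\sigma_{i,j}=0$, the numbers

$$\gamma_{i,j}=2^{-j-1}\sum_{j'\le j}2^{j'}\sigma_{i,j'}$$

are integers. They have absolute value at most $W$, so each is a sum of $W$ values in $\{0,\pm1\}$. This gives a unit solution.

To make the network cubic, dilute by $1$ and expand every variable. Solutions of the result restrict to solutions of the original. A unit solution extends as follows: at each check, match the positive terms with the negative terms and use the links between matched ports. □

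### B.3 One refinement

Fix an integer $m$ large enough that

$$m\ge8h,\qquad h:=80\cdot82\,\big(4+6\lceil\log_2(3m)\rceil\big).$$

The *refinement* $\widehat{\mathcal N}$ of a cubic network $\mathcal N$ is built in three steps.

1. Dilute by $m$, and call the result $\mathcal D$.
2. Take 80 copies of $\mathcal D$, called *sheets*. For each variable of $\mathcal D$, join its copies in every two sheets by an equality check. Expand all variables into chains. The terminals are those of the first sheet.
3. In the planar version only, put each element in the cell of the element of $\mathcal N$ from which it derives, and apply Lemma B.2.

We make "derives" precise by a projection $\pi$ onto the elements of $\mathcal N$. Copies of a variable project to that variable. The checks, auxiliary variables and links created for a check project to that check. In Step 2, sheet copies keep their projections, and the chains and equality checks created for a variable project where that variable does. In Step 3, new variables project with the variable end of their edge, and new checks with its check end.

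The fibers of $\pi$ have size at most an absolute constant $J$. The *descendants* of a variable of $\mathcal D$ are the variables copied from it in Steps 2 and 3. In the plain version there are at most $80\cdot82$ of them.

For an element $z$ of $\mathcal N$, let $W_z$ consist of the elements that project to $z$ or to a neighbor of $z$. Then $|W_z|\le4J$, and each element lies in at most four of these sets. For a set $Q$ of elements of $\widehat{\mathcal N}$, define

$$Q^\uparrow=\{z:|Q\cap W_z|\ge20\},\qquad B(Q)=\{\text{terminals }z:Q\cap W_z\ne\emptyset\}.$$

**Lemma B.3** (Error correction)**.** *Let $\hat u$ satisfy all checks outside $Q\cup Q'$, over $\mathbb Z$ or $\mathbb Z_K$. Then some assignment $u$ of $\mathcal N$ satisfies all checks outside $Q^\uparrow\cup Q'^\uparrow$ and agrees with $\hat u$ on the terminals outside $B(Q)\cup B(Q')$. Over $\mathbb Z$, $\|u\|_\infty\le m\|\hat u\|_\infty$.*

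*Proof.* Restrict $\hat u$ to the network of Step 2. A check of that network can be violated only if it, or a subdividing check on one of its edges, was violated by $\hat u$. These checks have the same projection. Hence the number of violations in each fiber does not increase.

Call a sheet *intact* at a variable $y$ of $\mathcal D$ if all equality checks within its chain for $y$, and between that chain and the other sheets, hold. Any two intact sheets give $y$ the same value. Call this value $\bar u_y$, and set $\bar u_y=0$ if no sheet is intact. Let $u_i$ be the sum of $\bar u$ over the copies of $i$ in $\mathcal D$. The norm bound follows.

Let $c\notin Q^\uparrow\cup Q'^\uparrow$ be a check. Then $W_c$ contains at most 38 violated checks, and each involves at most two sheets. Since $76<80$, some sheet is involved in none. This sheet is intact at every variable that occurs in a check of $\mathcal D$ derived from $c$, and it satisfies those checks. So $\bar u$ satisfies them too. Summing them shows that $u$ satisfies $c$.

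At a terminal outside $B(Q)\cup B(Q')$, the first sheet is intact, so the value is preserved. □

**Lemma B.4** (Random lifting)**.** *Let $v$ be a unit solution of $\mathcal N$ that vanishes on the variables in $Q^\uparrow\cup B(Q)$. There is a random unit solution $\hat v$ of $\widehat{\mathcal N}$ that vanishes on the variables in $Q$ and agrees with $v$ on the terminals. In the plain version with one terminal, independent lifts of any two such solutions $v,v'$ satisfy*

$$\mathbb E\,e^{\kappa\,\mathrm{ov}(\hat v,\hat v')}\le e^{\kappa h}\,e^{(\kappa/2)\,\mathrm{ov}(v,v')}\qquad(0\le\kappa\le1/h).\tag{4}$$

*Proof.* The *territory* of a copy in $\mathcal D$ consists of the copy, the auxiliary variables of its ports, and the links at those ports. Each variable of $\mathcal D$ lies in at most two territories. Call a copy *blocked* if $Q$ contains a descendant of a variable in its territory.

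For a copy of $i$, all these descendants lie in $W_i$. If $i$ is a nonterminal with $v_i\ne0$, then $|Q\cap W_i|\le19$, so at most $38\le m/2$ of its copies are blocked. If $i$ is a terminal with $v_i\ne0$, its only copy is unblocked.

For each $i$ in the support of $v$, choose an unblocked copy uniformly and independently, and give it the value $v_i$. Because $\mathcal N$ is cubic, each check has either no nonzero terms or two opposite ones. In the second case, put $\pm1$ on the link between the two chosen ports and on the corresponding paths in their trees. Set all other variables of $\mathcal D$ to zero, and give each descendant the value of its ancestor. This unit solution is supported on descendants of chosen territories, so it vanishes on $Q$.

A chosen territory contains at most $4+6\lceil\log_2(3m)\rceil$ nonzero variables: the copy, and one path and one link for each of at most three ports. In the plain version these have at most $h$ descendants.

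If a variable of $\mathcal D$ is nonzero in both lifts, it lies in a territory chosen by both. This includes links, since a nonzero link requires both its ports to be chosen. Hence $\mathrm{ov}(\hat v,\hat v')\le hX$, where $X$ counts the variables for which both lifts choose the same copy. These coincidences are independent. Each nonterminal in both supports has one with probability at most $2/m$. Therefore

$$\mathbb E\,e^{\kappa hX}\le e^{\kappa h}\Big(1+\frac2m(e^{\kappa h}-1)\Big)^{\mathrm{ov}(v,v')}.$$

The bounds $e^{\kappa h}-1\le2\kappa h$ and $m\ge8h$ give (4). □

### B.4 Proof of Proposition 5.2

Let $\mathcal N^\sharp$ be the result of $k$ refinements. It has at most $J^k|\mathcal N|$ elements, which is polynomial in $|\mathcal N|$. In the planar version, each refinement enlarges the bounding box by a constant factor and restores load 13.

Put $Q_0=Q$ and $Q_{j+1}=Q_j^\uparrow$. Call $Q$ tame if $Q_k=\emptyset$, and set $B^\sharp(Q)=\bigcup_{j<k}B(Q_j)$. A terminal in $Q$ belongs to $B(Q_0)$.

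Take $p_0=2^{-32J}$. If $Q$ is $p$-sparse with $p\le p_0$, Lemma B.1 shows that $Q^\uparrow$ is sparse with parameter $2^{4J}p^5\le p^4$, and $B(Q)$ with parameter $2^{4J}p^{1/4}\le p^{1/8}$. By induction, $Q_j$ is $p^{4^j}$-sparse and $B(Q_j)$ is $p^{4^j/8}$-sparse. Thus

$$\Pr[Q_k\ne\emptyset]\le2^kp^{4^k}\le p.$$

If a nonempty set $Z$ lies in $B^\sharp(Q)$, then $|Z\cap B(Q_j)|\ge2^{-j-1}|Z|$ for some $j$. This has probability at most

$$2^{|Z|}\sum_{j\ge0}p^{2^j|Z|/16}\le\big(4p^{1/16}\big)^{|Z|}.$$

This proves part 1. Parts 2 and 3 follow by applying Lemmas B.3 and B.4, respectively, $k$ times. Finally, apply (4) with $\kappa,\kappa/2,\kappa/4,\dots$, conditioning each time on the two coarser solutions. This gives

$$\mathbb E\,e^{\kappa\,\mathrm{ov}(v^\sharp,v'^\sharp)}\le\exp\big(2\kappa h+2^{-k}\kappa|\mathcal N|\big)\le e^{(2h+1)\kappa}.\qquad\square$$

## C The noisy circuit and its Fisher information

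### C.1 Proof of Lemma 5.3

**Construction.** Give each element of $\mathcal N_2$ a register of $\log_2K$ qubits. Put each register qubit at the corner of its own $s\times s$ patch of ancillas. Each cell of the drawing then becomes a block of side $O_K(s)$. The circuit has three stages.

1. Apply $e^{i\theta Y}$, in the first layer, to the lowest qubit of the register of $\tau$. Prepare every other variable register with amplitudes equal to the square roots of its prior.
2. For each edge, add the variable register to the check register modulo $K$, with the sign of the edge.
3. For each qubit $q$ of a variable register, apply CNOTs outward along a spanning tree of its patch, first along one row and then along the columns. Apply $s$ layers of identity gates to the whole patch, and undo the CNOTs. Apply a Hadamard gate to $q$ and repeat this once.

Each preparation or addition is an *operation* on at most two registers. To perform it, move their qubits onto a line by SWAPs, apply an exact circuit of $O_K(1)$ one-qubit gates and neighboring CNOTs (Barenco et al., 1995), and move them back. Each SWAP is three CNOTs. An operation stays within a bounded number of blocks, so all operations fit into $O(1)$ rounds. The total depth is $O_K(s)$, and the fixed gates come from a finite list depending only on $K$.

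**Faults in Stages 1 and 2.** Follow each qubit through the routing SWAPs. A fault inside such a SWAP is equivalent to a Pauli error on its two qubits afterwards. We say that it *hits* any register owning one of them. A fault inside an operation hits all registers of that operation.

A register that is not hit undergoes only ideal operations. Conditional on the faults, the ancillas enter Stage 3 in computational basis states.

Each fault hits at most two registers, and each register can be hit by at most $C_Ks$ faults. If all registers in a set $Z$ are hit, then at least half of them can be assigned distinct faults that hit them. When $C_K\eta s\le1$, a union bound shows that this has probability at most $2^{|Z|}(C_K\eta s)^{|Z|/2}$. So the hit set is $2\sqrt{C_K\eta s}$-sparse.

**Erasure in Stage 3.** This stage is a Clifford circuit. All its noise factors can be moved to its beginning, where they are commuting Pauli channels.

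Consider the $Z$ faults after the identity gates in the patch of $q$. The $s^3$ faults of the first pass become $Z_q$ times a product of ancilla $Z$ operators. The $s^3$ faults of the second pass become $X_q$ times such a product. Order these factors first. Since the ancillas are in basis states, they act as $Z$-dephasing and $X$-dephasing of $q$ alone.

Each of the two dephasings is a mixture of the identity, with weight $e^{-2\eta s^3}$, and complete dephasing. When both are complete, $q$ is replaced by the maximally mixed state. Call a variable *erased* if this happens to all its qubits. Variables fail to be erased independently, with probability at most $2e^{-2\eta s^3}\log_2K$. The rest of Stage 3 is a fixed channel that does not act on check registers.

**Conclusion.** Let $\omega$ record the faults of Stages 1 and 2 and the choices in these mixtures. Let $Q$ consist of the hit elements, their neighbors, and the unerased variables. Part 1 follows from Lemma B.1.

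Fix $\omega$. A variable outside $Q$ is prepared ideally and acts only as a control. Its target registers undergo only ideal additions, which commute. The state after Stage 2 therefore has the form

$$\sum_{x^\circ}\pm\sqrt{\Pr[x^\circ]}\;|x^\circ\rangle\otimes\mathrm{Shift}(Ax^\circ)\,|\phi_\omega\rangle,\tag{5}$$

where the first factor holds the variables outside $Q$ and the shift acts on the check registers. If $\tau\notin Q$, then $\phi_\omega$ is independent of $\theta$. Erasing the first factor gives part 3.

For part 2, let $x$ be the outcome of a hypothetical measurement of all variable registers after Stage 2. Neither this measurement nor Stage 3 affects the law of $y$. By (5), the coordinates of $x$ outside $Q$ follow the priors. If a check $c$ is outside $Q$, then neither it nor any of its variables is hit, so $y_c=(Ax)_c$. □

### C.2 Choice of constants

Set $c_*=c_0\log_2m+2$ and $s=\lceil C_1\eta^{-1/3}\rceil$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in the lattice instance, by choosing first $K$ large, then $C_1$ large, and then $\eta_0$ small.

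Since $\eta s^3\ge C_1^3$ and $\eta s\to0$ as $\eta\to0$, the set $Q$ is $o(1)$-sparse. Write $B_1^\sharp$ and $B_2^\sharp$ for the maps of Proposition 5.2 belonging to $\mathcal N_1$ and $\mathcal N_2$. Then

$$B:=B_2^\sharp(Q)$$

is an $o(1)$-sparse set of variables of $\mathcal N_1$.

We may assume $N>2Km$. The finitely many shorter instances can be solved directly and replaced by fixed longer ones with the same answer.

### C.3 Close instances

Call $\omega$ *good* if $Q$ is tame in $\mathcal N_2$, the set $B$ is tame in $\mathcal N_1$, and $\tau\notin B_1^\sharp(B)$. By Proposition 5.2(1), this has probability $1-o(1)$. It implies $\tau\notin B$ and hence $\tau\notin Q$.

Fix a good $\omega$. By Lemma 5.1 and Proposition 5.2(3), there is a random unit solution $v$ of $\mathcal N_1$ that vanishes on $B$, has $v_\tau=1$, and satisfies (2). Extend it to $\mathcal N_1'$ and apply Proposition 5.2(3) again. We obtain a solution $\hat v$ of $\mathcal N_2$ that vanishes on $Q$ and equals $v$ on the terminals.

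Let $\nu_b$ be the law of $Ax^\circ$ when $x^\circ_\tau=b$. Sample $x^\circ$ with $x^\circ_\tau=0$, independently of $\hat v$. Since $A\hat v=0$, the vector $A(x^\circ+\hat v)$ has law $\nu_0$.

Now compare $x^\circ+\hat v$ with the input that defines $\nu_1$. Both equal $1$ at $\tau$ and $0$ on $Q$. In both, the nonterminal coordinates outside $Q$ are uniform and independent of the rest. They differ only on the narrow coordinates outside $Q$, where the product law $P^\otimes$ is replaced by $\tilde P=\mathbb E_vP^\otimes(\cdot-v)$. For independent $v,v'$,

$$\sum_x\frac{\tilde P(x)^2}{P^\otimes(x)}=\mathbb E_{v,v'}\prod_i\sum_{x_i}\frac{P(x_i-v_i)P(x_i-v_i')}{P(x_i)}.$$

A factor equals $1$ if $v_i=0$ or $v_i'=0$. Otherwise it is at most $e^\kappa$, by (3). Thus (2) bounds the right side by $e^{(2h+1)\kappa}$. Cauchy–Schwarz and data processing give

$$\mathrm{TV}(\nu_0,\nu_1)\le\tfrac12\sqrt{e^{(2h+1)\kappa}-1}=o(1).\tag{6}$$

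The law of $Ax^\circ$ is $\cos^2\theta\,\nu_0+\sin^2\theta\,\nu_1$. Its Fisher information at $\pi/4$ is

$$2\sum_y\frac{(\nu_1(y)-\nu_0(y))^2}{\nu_0(y)+\nu_1(y)}\le4\,\mathrm{TV}(\nu_0,\nu_1).$$

By Lemma 5.3(3) and monotonicity, this also bounds the SLD information of $\rho_\omega$. For any other $\omega$, that information is at most $4$. Convexity gives $F=o(1)$.

### C.4 Far instances

Take $\theta\in\{0,\pi/2\}$, and sample $(\omega,x,y)$ as in Lemma 5.3(2). Let $E$ be the set of narrow variables outside $Q$ with $|x_i|\ge K/6$. It is $o(1)$-sparse by (3). Let $D$ be the set of checks of $\mathcal N_1$ adjacent to $B\cup E$. It is $o(1)$-sparse by Lemma B.1.

Call the outcome *regular* if $Q$ is tame in $\mathcal N_2$, the set $D$ is tame in $\mathcal N_1$, and $\tau\notin B\cup B_1^\sharp(D)$. This has probability $1-o(1)$. A regular outcome has $x_\tau=0$ at $\theta=0$ and $x_\tau=1$ at $\theta=\pi/2$.

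We claim that no record $y$ occurs in regular outcomes at both angles. Suppose that $(\omega,x,y)$ and $(\omega',x',y)$ are regular, with $x_\tau=1$ and $x'_\tau=0$. Then $x-x'$ satisfies, modulo $K$, every check of $\mathcal N_2$ outside $Q\cup Q'$. By Proposition 5.2(2), there is a solution of $\mathcal N_1'$ modulo $K$ that agrees with $x-x'$ on the terminals outside $B\cup B'$. It restricts to a solution of $\mathcal N_1$ modulo $K$.

Let $\delta_i=x_i-x_i'$ be the integer difference of the representatives, for each variable $i$ of $\mathcal N_1$. Consider a check of $\mathcal N_1$ outside $D\cup D'$. Its variables avoid $B\cup B'$, so its value at $\delta$ is divisible by $K$. They also avoid $Q\cup Q'$ and $E\cup E'$, so each satisfies $|\delta_i|<K/3$. The check has at most three terms, and its value is therefore zero over $\mathbb Z$.

Now apply Proposition 5.2(2) over $\mathbb Z$, with the tame sets $D$ and $D'$. It gives an integer solution $u$ of $\mathcal N_0$ with $u_\tau=1$ and

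$$\|u\|_\infty\le Km^{\lceil\log_2|\mathcal N_0|\rceil}\le KmN^{c_0\log_2m}.$$

Since $a\le N$ and $2Km<N$, Lemma 5.1 gives $\mathrm{dist}(t,M\mathbb Z^a)\le N^{c_*}R$. This contradicts farness and proves the claim.

Let $L$ be the diagonal observable equal to $+1$ on records of regular outcomes at $\pi/2$, and to $-1$ on all other records. With $f(\theta)=\mathrm{tr}(L\rho(\theta))$, the claim gives

$$f(\pi/2)-f(0)\ge2-o(1).\tag{7}$$

The function $f$ is a linear combination of $1$, $\cos2\theta$ and $\sin2\theta$, so $f'(\pi/4)=f(\pi/2)-f(0)$. Inserting the score $f'(\pi/4)L$ in (1) yields

$$F\ge f'(\pi/4)^2\ge4-o(1).$$

Choose $K$, $C_1$ and $\eta_0$ so that the errors here and in Appendix C.3 are at most $\varepsilon$. The circuit is constructed in polynomial time and has depth $O_K(s)\le C\eta^{-1/3}$. This proves Theorem 4.2. □

## D Proofs of the corollaries

### D.1 Proof of Corollary 4.3

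Let $\mathcal C$ be the noisy circuit of Theorem 4.2 without its initial ideal rotation. The adjoint of each noisy gate is an invertible, unital, Hermiticity-preserving map on its own qubits. Hence $O_1=(\mathcal C^*)^{-1}(Z)$, where $Z$ acts on the rotated qubit, is an observable supported in that qubit's forward light cone. Its norm is bounded independently of $n$, and $\mathrm{tr}(O_1\rho(\theta_1))=\cos2\theta_1$.

Add an isolated qubit with the noisy gate $e^{i\theta_2Y}$. Put $\zeta=\sqrt{(4+\mu)/\mu}$ and $H=O_1+\zeta Z_{\rm new}$. At $\theta_1=\theta_2=\pi/4$, the state is a product between the new qubit and the rest, so

$$F=\mathrm{diag}\big(F_{11},\,4e^{-8\eta}\big),\qquad\nabla\,\mathrm{tr}(H\rho)=-2\big(1,\ \zeta e^{-4\eta}\big).$$

As $\varepsilon,\eta\to0$, the QNG direction tends to that of $-(\zeta,1)$ on close instances and of $-(1,\zeta)$ on far instances. These vectors lie on opposite sides of the diagonal. Each makes an angle with it whose cosine is

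$$\frac{1+\zeta}{\sqrt{2(1+\zeta^2)}}=\beta_\mu.$$

Since $\beta>\beta_\mu$, for small enough $\varepsilon$ and $\eta$ any valid output lies on the same side as the true direction. It therefore decides the instance. The strict inequality also allows $H$ to be rounded to a fixed precision. □

### D.2 Proof of Corollary 4.4

For two states at trace distance $T$, let $\chi$ be the entropy of their average minus their average entropy, in bits. Then

$$1-h_2\big((1-T)/2\big)\le\chi\le T,$$

where $h_2$ is the binary entropy. The lower bound follows from Holevo's bound and Fano's inequality. The upper bound is due to Briët & Harremoës (2009).

By (6) and (7), the trace distance between $\rho(0)$ and $\rho(\pi/2)$ is $o(1)$ on close instances and $1-o(1)$ on far instances. By Lemma 5.3(3), the trace distance between $\rho(\pi/4)$ and $\rho(-\pi/4)$ is at most $\Pr[\tau\in Q]=o(1)$ in both cases.

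The two pairs have the same average, since both input pairs average to $I/2$. Writing $S(\theta)$ for the entropy of $\rho(\theta)$, the difference of their $\chi$ values is therefore

$$\tfrac12\big[S(\pi/4)+S(-\pi/4)-S(0)-S(\pi/2)\big].$$

This is within $o(1)$ of $0$ on close instances and of $1$ on far instances. Four entropy estimates with error $1/5$ determine it to within $2/5$, which decides the instance.

For the noiseless statement, run Stages 1 and 2 with $s=1$. The reduced state of the check registers is the law of $Ax$. The arguments of Appendices C.3 and C.4 apply to this state with $Q=\emptyset$, and the same four entropies decide the instance. □
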